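# EXACT COVERAGE AND STAR CONVEXITY OF BAYESIAN SPS REGIONS: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short, self-contained proof of the theorem of Carè, Pillonetto and Campi that Bayesian *sign-perturbed sums* (SPS) regions have an exact probability level and are star convex about the regularized least squares estimate. The earlier convexity analysis is replaced by one use of the triangle inequality, which also settles ties. The probability level follows from one averaging identity.

## 1. INTRODUCTION

A kernel-based estimate is more useful when it comes with a region that contains the unknown parameter with a known probability. The SPS method of Csáji, Campi and Weyer [1] builds such regions in linear regression, assuming only independent, symmetric noise. Carè, Pillonetto and Campi [2] carried it over to regularized estimation with a symmetric prior. Their main theorem says that the region has exactly the prescribed probability level, and that it is star convex about the regularized least squares (ReLS) estimate.

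Most of the machinery in its proof serves the second claim. Following [1], the region is written as a union of intersections of quadratic sublevel sets. A matrix inequality between Hessians shows these sets to be convex, and a further argument handles the strict inequalities created by tie-breaking. The shortest version of this route known to us is that of Kolumbán, Vajk and Schoukens [3, Theorem 4]. They obtain the matrix inequality from a projection, for a permutation variant of SPS, but do not treat the strict inequalities.

We avoid convexity and compare the ranks of two points directly. When a candidate parameter moves straight toward the ReLS estimate, the norm of the unperturbed sum falls at least as much as the norm of any perturbed sum. Its rank therefore cannot increase. This reasoning is borrowed from the classical proof that generalized Voronoi cells are star-shaped, see e.g. [4]. We are not aware of an earlier application of it to SPS, although Zinovev [5, Section 4.1] uses the triangle inequality to enclose a sign-flip region for a mean in a ball.

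For the probability level we claim no new idea. The perturbed noise vectors are i.i.d. given the noise magnitudes, as explained in [3, Section 2.1]; see also [1] and, for general randomization tests, [6]. We prove what is needed through a single identity.

Section 2 fixes the model and Section 3 recalls the ReLS estimate. Section 4 contains the construction, the theorem and its proof, which uses no result from the references. Section 5 compares it with earlier proofs, and Section 6 concludes.

## 2. PROBLEM STATEMENT

As in [2], the data $y\in\mathbb R^n$ and the unknown $\theta^0\in\mathbb R^m$ satisfy

$$y=\Phi\theta^0+v,\qquad \theta^0=\mu+\Sigma^{1/2}\omega, \tag{1}$$

where $v$ and $\omega$ are independent random vectors. The matrix $\Phi$, the vector $\mu$ and the invertible factor $\Sigma^{1/2}$ of the kernel matrix $\Sigma=\Sigma^{1/2}(\Sigma^{1/2})^T$ are known. Given integers $r>q>0$, one seeks a region $\Theta(y)\subseteq\mathbb R^m$ that contains $\theta^0$ with probability $\alpha=1-q/r$. The probability is taken over $v$, $\omega$ and the random choices made in building the region. All norms are Euclidean.

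## 3. REGULARIZED LEAST SQUARES

Fix a regularization parameter $\eta$, let $N=n+m$ and $\Sigma^{-1/2}=(\Sigma^{1/2})^{-1}$, and set

$$\Omega=\begin{pmatrix}\Phi\\ \eta\Sigma^{-1/2}\end{pmatrix},\qquad z=\begin{pmatrix}y\\ \eta\Sigma^{-1/2}\mu\end{pmatrix}.$$

The construction in [2] is defined when $\Omega^T\Omega$ is invertible. This holds for every $\eta\ne0$, and also for $\eta=0$ if $\Phi$ has full column rank. The ReLS estimate $\hat\theta$ is the minimizer of

$$\|y-\Phi\theta\|^2+\eta^2(\theta-\mu)^T\Sigma^{-1}(\theta-\mu)=\|z-\Omega\theta\|^2 .$$

Let $H=\Omega(\Omega^T\Omega)^{-1}\Omega^T$ be the orthogonal projection onto the range of $\Omega$. Then $Hz=\Omega\hat\theta$ and $H\Omega=\Omega$, so for every $\theta$

$$H(z-\Omega\theta)=\Omega(\hat\theta-\theta). \tag{2}$$

## 4. BAYESIAN SPS

Let $\mathcal G$ be the group of the $2^N$ diagonal $N\times N$ matrices with diagonal entries $\pm1$. In matrix notation, Algorithms 1 and 2 of [2] read as follows.

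**Algorithm 1** (initialization)

1. Factor $R_N=\Omega^T\Omega/N$ as $R_N^{1/2}(R_N^{1/2})^T$ and set $D_0=I$.
2. Draw $D_1,\dots,D_{r-1}$ uniformly from $\mathcal G$, and draw a uniform permutation $\pi$ of $\{0,\dots,r-1\}$. These draws are independent of each other and of $(v,\omega)$.

**Algorithm 2** (test of a candidate $\theta$)

1. For $i=0,\dots,r-1$, compute $S_i(\theta)=\frac1N R_N^{-1/2}\Omega^TD_i(z-\Omega\theta)$.
2. Sort the indices $i$ by increasing $\|S_i(\theta)\|$, breaking ties by increasing $\pi(i)$. Let $\mathscr R(\theta)\in\{1,\dots,r\}$ be the position of index $0$.
3. Include $\theta$ in $\Theta(y)$ if and only if $\mathscr R(\theta)\le r-q$.

For any $x\in\mathbb R^N$ we have $\|R_N^{-1/2}\Omega^Tx\|^2=x^T\Omega R_N^{-1}\Omega^Tx=N\|Hx\|^2$. Algorithm 2 therefore sorts the pairs $(d_i(\theta),\pi(i))$ lexicographically, where

$$d_i(\theta):=\sqrt N\,\|S_i(\theta)\|=\|HD_i(z-\Omega\theta)\|. \tag{3}$$

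A picture explains the shape of the region, although the proof does not rely on it. The number $d_i(\theta)$ is the distance from $\Omega\theta$ to the affine subspace $L_i=z+D_i\ker H$, and the point of $L_0$ nearest to $\Omega\theta$ is always $\Omega\hat\theta$. Walking toward that point, one approaches $L_0$ at unit speed, and no other $L_i$ can be approached faster.

**Theorem 1** (Carè, Pillonetto and Campi [2]). *In model* (1), *suppose that*

- *the entries of $v$ are independent, each symmetrically distributed about zero;*
- *the same holds for the entries of $\omega$.*

*Then, whatever the value of $\eta$,*

$$\mathbb P\big(\theta^0\in\Theta(y)\big)=1-q/r. \tag{4}$$

*Furthermore, for every $y$ and every outcome of Algorithm 1,*

$$\theta\in\Theta(y),\ \ \beta\in[0,1]\quad\Longrightarrow\quad\beta\theta+(1-\beta)\hat\theta\in\Theta(y). \tag{5}$$

**Proof.** *Probability level.* By (1), $e:=z-\Omega\theta^0$ is the vector $(v,-\eta\omega)$. Its entries are independent and symmetric, so $De$ has the law of $e$ for each fixed $D\in\mathcal G$.

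Given Borel sets $A_0,\dots,A_{r-1}\subseteq\mathbb R^N$, let $p_i(x)$ be the fraction of matrices in $\mathcal G$ that map $x$ into $A_i$. Since $\mathcal G$ is a group, $p_i(Dx)=p_i(x)$ for all $D\in\mathcal G$. Hence

$$\mathbb P(D_ie\in A_i\text{ for all }i)=\mathbb E\Big[\mathbf 1(e\in A_0)\prod_{i=1}^{r-1}p_i(e)\Big]=\mathbb E\Big[\prod_{i=0}^{r-1}p_i(e)\Big]. \tag{6}$$

The first equality integrates out $D_1,\dots,D_{r-1}$. The second replaces $e$ by $De$ and averages over $D\in\mathcal G$.

The right side of (6) is symmetric in the sets $A_i$, so $D_0e,\dots,D_{r-1}e$ are exchangeable. As $\pi$ is uniform and independent of them, the $r$ distinct pairs $(d_i(\theta^0),\pi(i))=(\|HD_ie\|,\pi(i))$ are exchangeable too. All pairs thus have the same probability of being among the first $r-q$, and these $r$ probabilities sum to $r-q$. Taking $i=0$ gives (4).

*Star convexity.* Let $\theta'=\beta\theta+(1-\beta)\hat\theta$. For every $i$,

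$$d_i(\theta)-d_i(\theta')\ \le\ \|HD_i\Omega(\theta-\theta')\|\ \le\ \|\Omega(\theta-\theta')\|\ =\ d_0(\theta)-d_0(\theta'). \tag{7}$$

The first step is the triangle inequality applied to (3). The second holds because $D_i$ preserves length and the projection $H$ does not increase it. For the third, (2) gives $d_0(\cdot)=\|\Omega(\,\cdot-\hat\theta)\|$, so both sides equal $(1-\beta)\|\Omega(\theta-\hat\theta)\|$.

By (7), each gap $d_i-d_0$ is at least as large at $\theta'$ as at $\theta$. Ties are broken by the same $\pi$ at both points, so every index that comes after $0$ at $\theta$ still does so at $\theta'$. Thus $\mathscr R(\theta')\le\mathscr R(\theta)$, which gives (5). □

## 5. COMPARISON WITH EARLIER PROOFS

The proof of (5) in [2] has five steps:

1. writing $\Theta(y)$ as a union of $q$-fold intersections of comparison sets;
2. computing the Hessians of the functions $\|S_i(\theta)\|^2$;
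3. ordering these Hessians, for which the reader is sent to [1, Appendix B];
4. deducing that the comparison sets are convex;
5. showing by contradiction that a nonempty comparison set defined by a strict inequality contains $\hat\theta$.

Only the content of step 3 remains here, as the fact that a projection does not increase length. The same fact is used in [3]. The other four steps are not needed. In exchange, we do not obtain the convexity of the individual comparison sets, which is not part of the theorem.

The saving comes from leaving the norms unsquared, because the gap between the squares need not be monotone. For example, take

$$\Omega=\tfrac12(1,1,1,1)^T,\qquad z=(-1,0,0,1)^T,\qquad D_1=\mathrm{diag}(1,1,1,-1).$$

Then $\hat\theta=0$, $d_0(\theta)=|\theta|$ and $d_1(\theta)=|1+\theta/2|$. As $\theta$ moves from $2/3$ to $0$, the gap $d_1-d_0$ rises from $2/3$ to $1$, whereas $d_1^2-d_0^2$ falls from $4/3$ to $1$.

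An argument by convexity needs both ends of the segment to lie in the comparison set. Because of ties, membership of $\hat\theta$ is not automatic: if all $D_i=I$ and $\pi(0)=r-1$, the region is empty. This is why step 5 is required. Inequality (7) instead carries acceptance from $\theta$ along the whole segment, with no assumption about the other end.

For (4), the gain is smaller and lies in the presentation. Identity (6) is the conditional i.i.d. property described in [3], in integrated form. It replaces the auxiliary sign sequence, the second rank variable and the conditioning step of [2], and it applies unchanged when the noise has atoms.

## 6. CONCLUSIONS

The main theorem of [2] follows, under its original assumptions, from identity (6) and inequality (7). The first uses only that the law of $e$ is invariant under sign changes. The second uses only that $D_0=I$ and that no $D_i$ increases length. Inequality (7) therefore also gives star convexity for the original SPS regions [1], for the permutation variant of [3] under the same rank rule, and for the ridge variant of [7], where the regularization rows are left unperturbed.
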